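# A Decreasing Exploration Rate for Estimating the Maximum Mean, and the log log K Price of an Unknown Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest mean of $K$ stochastic systems is to be estimated from $n$ adaptively allocated samples. We ask whether one procedure, given only $n$, can reach the root mean squared error (RMSE) that each configuration of the means permits. When a target RMSE $\varepsilon$ is given, we show that the budget needed is, up to constants and one initial sample per system,
$$H(\varepsilon)=\sum_{k=1}^K\frac{1+\log_+(\Delta_k/\varepsilon)}{(\Delta_k\vee\varepsilon)^2},$$
where the $\Delta_k$ are the gaps to the largest mean. Without a target, the budget must be multiplied by a factor of order $\log\log K$, and this factor suffices. It is attained by an upper confidence bound (UCB) policy whose exploration rate is repeatedly halved. The increasing rates in current use need a factor of order at least $K$, whatever estimator is used. Under the new policy, the largest-size average estimator also keeps its central limit theorem, and its mean squared error is asymptotic to that of the sample average of an oracle who knows the best system.

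## 1 Introduction

The maximum of several unknown means is the quantity of interest when a coherent risk measure is computed over a list of scenarios (Lesnevski et al. 2007), when a state of a Markov decision process is valued (Chang et al. 2005), and when the effect of the best treatment in a trial is reported. In these applications the number $K$ of systems may be large, and many systems may be nearly tied. The attainable accuracy then depends on how the means are spread, which the user does not know.

Zhang et al. (2024) approached the problem through a generalized UCB (GUCB) policy, in which the term $\log t$ in the index of Auer et al. (2002) is replaced by an exploration rate $\nu_t$. They introduced the largest-size average (LSA) estimator, which is the sample average of the most sampled system. For a fixed configuration with a unique best system of variance $\sigma_{k^*}^2$, they gave a central limit theorem (CLT) and the mean squared error (MSE) bound $K^2\sigma_{k^*}^2/n+o(1/n)$. The rates they consider grow at least logarithmically, and they recommend the logarithmic one. Later work has described the allocation and bias of UCB policies much more precisely (Khamaru and Zhang 2024; Wang et al. 2026).

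Other work concerns different versions of the estimation problem. Nguyen et al. (2025) obtained configuration-dependent MSE bounds, up to logarithmic factors, when the sample sizes are prescribed. Osogami et al. (2025) found the asymptotically optimal sample size for a given precision and confidence level. Meisami (2026) studied worst-case sample sizes at fixed confidence in linear bandits. None of these results says what MSE adaptive sampling can reach at a given budget and configuration.

For selecting the best system, the corresponding question has been studied at length. UCB with a constant exploration rate performs well if the rate is tuned to the complexity of the configuration (Audibert et al. 2010). Without that knowledge, a factor $\log K$ in the budget is unavoidable (Carpentier and Locatelli 2016); see also Degenne (2023) and Goldberger (2026). One can estimate the maximum mean by first selecting a good system with sequential halving (Karnin et al. 2013) and then sampling it. The configuration-dependent guarantees for that selection step also lose logarithmic factors in $K$ (Zhao et al. 2023).

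We ask how much it costs, in maximum mean estimation, not to know which accuracy the budget can buy, and which exploration rate makes this cost smallest. We have not found the question in the literature. Our answers are as follows.

- With a known target RMSE $\varepsilon$, the budget needed is of order $H(\varepsilon)$, in a local minimax sense and apart from initialization (Theorem 1).
- GUCB with a *decreasing* exploration rate needs only $O(\log\log K)$ times this budget, simultaneously for all configurations and all $\varepsilon$. It also attains the minimax MSE rate $K/n$ and the oracle asymptotic MSE $\sigma_{k^*}^2/n$ (Theorems 2 and 3).
- No procedure avoids the factor $\log\log K$. If the RMSE may exceed the target by a factor $B$, the optimal budget factor is of order $\log(\log K/\log(eB))$, for $B$ up to a small power of $K$ (Theorem 4 and Corollary 1).
- Every rate considered by Zhang et al. (2024) needs a budget factor of order at least $K$ (Proposition 1).

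Section 2 states the problem, and Section 3 describes the policy and the estimators. Section 4 contains the results, Section 5 works out three examples, and Section 6 concludes. Proofs are in the appendix.

## 2 Problem and Backgrounds

There are $K\ge2$ systems. System $k$ has mean $\mu_k$ and variance $\sigma_k^2$. Its samples are $X_{k,1},X_{k,2},\dots$, and $\bar X_k[s]$ is the average of the first $s$ of them. Put $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$, and fix a system $k^*$ with mean $\mu^*$. Ties are allowed.

**Assumption 1.** All samples are independent, those of each system are identically distributed, and $\mathbb E\exp(\lambda(X_{k,1}-\mu_k))\le e^{\lambda^2/2}$ for all $k$ and all $\lambda\in\mathbb R$.

Any known bound on the sub-Gaussian parameters reduces to this case by rescaling. A *normal configuration* $\mu$ is one in which $X_{k,j}\sim N(\mu_k,1)$.

A *procedure* with budget $n$ chooses a system $I_t$ in each round $t\le n$, using past samples and possibly randomization, and then returns an estimate $\widehat M$. We write $T_k(t)$ for the number of samples taken from system $k$ in the first $t$ rounds, and $\mathrm{RMSE}(\widehat M)=(\mathbb E(\widehat M-\mu^*)^2)^{1/2}$. The GUCB policy samples every system once and then chooses
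$$I_t\in\arg\max_k\Big\{\bar X_k[T_k(t-1)]+\sqrt{2\nu_t/T_k(t-1)}\Big\}.\tag{1}$$

Let $g(u)=1$ for $0\le u\le1$ and $g(u)=(1+\log u)/u^2$ for $u\ge1$. Define
$$H_\mu(\varepsilon)=\frac1{\varepsilon^2}\sum_{k=1}^Kg(\Delta_k/\varepsilon)=\sum_{k=1}^K\frac{1+\log_+(\Delta_k/\varepsilon)}{(\Delta_k\vee\varepsilon)^2},$$
where $\log_+u=\max\{0,\log u\}$. Since $g$ is nonincreasing,
$$\varepsilon^{-2}\le H_\mu(\varepsilon)\le K\varepsilon^{-2},\qquad H_\mu(\varepsilon/c)\le c^2H_\mu(\varepsilon)\quad(c\ge1).\tag{2}$$

Theorem 1 will show that $H_\mu(\varepsilon)$ is the right budget when $\varepsilon$ is given. The following definition measures the loss when it is not.

**Definition 1.** Let $A>0$ and $B\ge1$. A procedure with budget $n$ is *$(A,B)$-efficient* if $\mathrm{RMSE}(\widehat M)\le B\varepsilon$ for all systems satisfying Assumption 1 and all $\varepsilon>0$ with $A\,H_\mu(\varepsilon)\le n$. Let $A^*(K,B)$ be the infimum of the values $A$ for which such a procedure exists for every $n\ge2K$.

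Our aim is to determine $A^*(K,B)$. Throughout, $\Lambda=\log K$, and $C$ denotes a universal constant that may change from line to line. The notation $\asymp$ means equality up to universal constant factors.

## 3 A Rate-Halving UCB Approach

### 3.1 Sampling Policy

We first give the informal reason for a decreasing rate. An RMSE of $\varepsilon$ tolerates an error of size $\varepsilon e^a$ only with probability about $e^{-2a}$. Comparisons at precision $\varepsilon e^a$ therefore need an exploration rate proportional to $a$. Coarse comparisons come first and need a high rate, while the finest come last and need only a constant rate.

We do not know $\varepsilon$, so we do not know when to lower the rate. However, the rate only has to be right within a factor of two, and rates far above $\log K$ are needed only briefly. This leaves about $\log_2\log K$ rates, and each receives its own share of the budget.

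Fix a final rate $b\ge1$; the default is $b=1$. For $j=0,1,\dots$, put
$$\beta_j=2^jb,\qquad w_j=\min\{1,\Lambda/\beta_j\},\qquad L=\sum_{j\ge0}w_j,\qquad p_j=\frac{w_j}{2L}+2^{-j-2}.$$
The shares $p_j$ decrease and sum to one, and
$$L\le3+\log_2\max\{1,\Lambda/b\}.\tag{3}$$
Let $n_j=\lfloor(n-K)p_j\rfloor$ for $j\ge1$ and $n_0=n-K-\sum_{j\ge1}n_j$. Only finitely many $n_j$ are nonzero, and $n_0\ge n_j$ for all $j$.

> **Algorithm 1: Rate-Halving UCB Policy**
>
> 1. **Initialization.** Sample each system once.
> 2. **Stages.** Run the stages in the order $j=\dots,2,1,0$. Stage $j$ consists of $n_j$ rounds of rule (1) with $\nu_t=\beta_j$. All samples are kept from one stage to the next.

Stage $j$ ends at time $t_j=K+\sum_{l\ge j}n_l$. Thus $t_0=n$, and $t_j=K$ for large $j$.

### 3.2 Estimators

Let $I_n^*$ maximize $T_k(n)$, with ties resolved in favor of the system that reached this size first. The LSA estimator of Zhang et al. (2024) is
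$$M_{I_n^*}=\bar X_{I_n^*}[T_{I_n^*}(n)].$$
Our bound for LSA needs the mild condition $\varepsilon^2\log K\le1$, which limits the influence of its last observation. To cover every $\varepsilon$, we also use the smallest value that the largest sample average takes during the last stage:
$$\underline M_n=\min_{t_1\le t\le n}\ \max_k\bar X_k[T_k(t)].$$

## 4 Theoretical Analysis

### 4.1 Known Target Accuracy

The first theorem, proved in Section A.2, justifies $H_\mu(\varepsilon)$ as the benchmark.

**Theorem 1.** *Let $\varepsilon>0$.*

*(a) There is a procedure, depending only on $K$, $n$ and $\varepsilon$, whose RMSE is at most $\varepsilon$ whenever Assumption 1 holds and $n\ge K+CH_\mu(\varepsilon)$.*

*(b) Let $\mu$ be any normal configuration, and obtain $\mu^{(k)}$ from it by changing $\mu_k$ to $\mu^*+(\Delta_k\vee32\varepsilon)$. Then $H_{\mu^{(k)}}(\varepsilon)\le2H_\mu(\varepsilon)$. Every procedure with RMSE at most $\varepsilon$ at $\mu,\mu^{(1)},\dots,\mu^{(K)}$ has $n\ge H_\mu(\varepsilon)/2048$.*

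Part (b) applies even to procedures designed for the given $\mu$ and $\varepsilon$. Some alternatives must appear in such a statement, because a constant estimator is exact at a single configuration. Taking equal means in (b) recovers the familiar fact that the worst-case MSE is at least of order $K/n$.

### 4.2 Rate-Halving Policy

The next theorem is our main upper bound. Its proof is in Section A.3.

**Theorem 2.** *Suppose that Assumption 1 holds, and sample by Algorithm 1. Let $C_1=128\cdot80^2$. For every $\varepsilon>0$ such that*
$$n\ge K+C_1\min\{L\,H_\mu(\varepsilon),\ K/\varepsilon^2\},\tag{4}$$
*we have $\mathrm{RMSE}(\underline M_n)\le Ce^{b/20}\varepsilon$. If also $\varepsilon^2\log K\le1$, then $\mathrm{RMSE}(M_{I_n^*})\le Ce^{b/20}\varepsilon$.*

Neither the policy nor the estimators use $\varepsilon$. With $b=1$, the first term of the minimum in (4) exceeds the benchmark by the factor $L=O(1+\log_+\log K)$. The second term gives the minimax rate $K/n$ with no extra factor.

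These guarantees cost nothing to first order at a fixed configuration, as Section A.4 shows.

**Theorem 3.** *Fix $b$, and fix systems that satisfy Assumption 1 and have a unique best system. Under Algorithm 1, as $n\to\infty$,*
$$\sqrt n\,(M_{I_n^*}-\mu^*)\Rightarrow N(0,\sigma_{k^*}^2)\qquad\text{and}\qquad n\,\mathbb E(M_{I_n^*}-\mu^*)^2\to\sigma_{k^*}^2.$$
*The sample variance of system $I_n^*$ converges in probability to $\sigma_{k^*}^2$.*

In particular, when $\sigma_{k^*}>0$, the LSA confidence interval of Zhang et al. (2024) remains asymptotically valid under the new policy.

### 4.3 Price of an Unknown Accuracy

The factor $L$ cannot be removed by any sampling rule or estimator. The proof of the following bound is in Section A.5.

**Theorem 4.** *For every budget $n$, every $(A,B)$-efficient procedure satisfies*
$$A\ge\frac3{16}\log\frac{\log K}{16\log(eB)}.$$
*This holds even if efficiency is required only for normal configurations with a unique best system.*

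Equivalently, $eB\ge K^{c}$ with $c=e^{-16A/3}/16$. A procedure that is allowed only a constant multiple of the benchmark budget must therefore, at some configuration, miss the benchmark RMSE by a power of $K$.

The accuracies used in the proof tend to zero as $n\to\infty$. The bound thus persists for large $n$ under the restriction $\varepsilon^2\log K\le1$, and LSA is optimal in that range. Combining the upper and lower bounds answers our question; see Section A.6.

**Corollary 1.** *For $K\ge3$,*
$$A^*(K,1)\asymp\log\log K.$$
*For all $B\ge1$ with $32\log(eB)\le\log K$,*
$$A^*(K,B)\asymp\log\frac{\log K}{\log(eB)}.$$

The usual exploration rates are far from this optimum. The next result is proved in Section A.7.

**Proposition 1.** *Let $(\nu_t)$ be a fixed positive sequence with $\nu_t/\log\log t\to\infty$. If GUCB with this rate, followed by an arbitrary estimator, is $(A,B)$-efficient for all large $n$, then $A>K/(128B^2)$.*

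The cause is that such a policy samples nearly tied systems equally, as observed by Kalvit and Zeevi (2021) and Khamaru and Zhang (2024). The proposition does not conflict with the limit theorems of Zhang et al. (2024), in which the gaps stay fixed as $n$ grows.

## 5 Examples

We evaluate Theorem 2 analytically for three standard configurations. Take $b=1$ and $n\ge2K$, and put $N=(n-K)/(C_1L)$. The bounds hold for $\underline M_n$, and also for LSA when the value of $\varepsilon$ used satisfies $\varepsilon^2\log K\le1$.

**Equal means.** Here $H_\mu(\varepsilon)=K/\varepsilon^2$, and the RMSE is $O(\sqrt{K/n})$. For comparison, the largest sample average under equal allocation has RMSE of order $\sqrt{K\log K/n}$ for normal samples.

**One best system, with all other gaps equal to $\Delta$.** For $\varepsilon\le\Delta$,
$$H_\mu(\varepsilon)=\varepsilon^{-2}+(K-1)\Delta^{-2}\log(e\Delta/\varepsilon).$$
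Once $N\Delta^2\ge2K$, the RMSE is $O\big(N^{-1/2}+\Delta e^{-N\Delta^2/(2K)}\big)$.

**Equally spaced means.** This is the pattern in the first experiment of Zhang et al. (2024). With spacing $\delta$, the identity $\int_0^\infty g=3$ gives $H_\mu(\varepsilon)\le\varepsilon^{-2}+3/(\varepsilon\delta)$. The RMSE is $O\big(N^{-1/2}+(N\delta)^{-1}\big)$, so that after initialization $K$ enters only through $\log\log K$.

## 6 Conclusions

Estimating the maximum mean to a given RMSE $\varepsilon$ takes a budget of order $H_\mu(\varepsilon)$. Not knowing the attainable accuracy costs a factor of order $\log\log K$, against the known factor $\log K$ for selecting the best system. The GUCB policy attains this optimum when its exploration rate decreases over the budget.

Our constants are large and have not been optimized, and we make no claim about numerical performance at moderate $K$. We do not know whether the condition $\varepsilon^2\log K\le1$ can be weakened for LSA.

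## A Appendix

The policies and estimators in our upper bounds commute with a common shift of the means. In those proofs we therefore take $\mu^*=0$, and we write $H=H_\mu(\varepsilon)$.

### A.1 Lemmas

**Lemma A1.** *Let $S_t=\xi_1+\dots+\xi_t$ be adapted, with $\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2/2}$ for all real $\lambda$. For real $R,x,y>0$,*
$$\mathbb P\Big(\max_{t\le R}S_t\ge y\Big)\le e^{-y^2/(2R)},\qquad\mathbb P(S_t\ge tx\text{ for some }t\ge R)\le e^{-Rx^2/2}.$$

*Proof.* Apply the maximal inequality for nonnegative supermartingales to $e^{\lambda S_t-\lambda^2t/2}$, with $\lambda=y/R$ and $\lambda=x$ respectively. ∎

The next two lemmas bound the time that a policy spends above a level by a sum of boundary-crossing times. Li et al. (2025) use this viewpoint for greedy selection procedures. For $x>0$, put
$$V(x)=\sum_k\frac8{(\Delta_k+x)^2},\qquad\tau_k(x)=\sup\{s\ge1:\bar X_k[s]-\mu_k>(\Delta_k+x)/2\},$$
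with $\sup\emptyset=0$.

**Lemma A2.** *For $z>0$, $\ \mathbb P\big(\sum_k\tau_k(x)>2V(x)+z\big)\le e^{-zx^2/16}$.*

*Proof.* Let $\theta_k=8/(\Delta_k+x)^2$. By Lemma A1, $\mathbb P(\tau_k(x)\ge R)\le e^{-R/\theta_k}$ for all $R>0$. For $\lambda=x^2/16$ we have $\lambda\theta_k\le1/2$, so
$$\mathbb Ee^{\lambda\tau_k(x)}\le(1-\lambda\theta_k)^{-1}\le e^{2\lambda\theta_k}.$$
The $\tau_k(x)$ are independent, and Markov's inequality gives the claim. ∎

**Lemma A3.** *Let $K\le t'\le t''$, and let $U_k(s)$, $s\ge1$, be real numbers. Suppose that $I_t$ maximizes $U_k(T_k(t-1))$ for $t'<t\le t''$. If at most $t''-t'$ pairs $(k,s)$ satisfy $U_k(s)>x$, then $\max_kU_k(T_k(u))\le x$ for some integer $u\in[t',t'']$.*

*Proof.* Otherwise each such $u$ gives a maximizing pair $(k,T_k(u))$ with value above $x$, where we take $k=I_{u+1}$ for $u<t''$. Sampling a system increases its count, so these $t''-t'+1$ pairs are distinct. This is a contradiction. ∎

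For the lower bounds we use the standard change-of-measure inequality (see Garivier et al. 2019). For normal configurations $\mu,\mu'$, any procedure, and any event $E$ determined by its history and output,
$$\frac12\sum_k(\mu_k-\mu_k')^2\,\mathbb E_\mu T_k(n)\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_{\mu'}(E)\big).\tag{5}$$
Here $\mathrm{kl}$ is the Bernoulli relative entropy. It satisfies $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ and $\mathrm{kl}(p,q)\ge2(p-q)^2$.

**Lemma A4.** *Let $\mu$ be a normal configuration, let $d>0$ satisfy $d\ge\Delta_k$, and obtain $\mu'$ by changing $\mu_k$ to $\mu^*+d$. Suppose that a procedure has RMSE at most $d/4$ at $\mu$ and at most $\rho d$ at $\mu'$, where $0<\rho\le1/32$. Then*
$$\mathbb E_\mu T_k(n)\ge\frac{\log(1/\rho)}{2d^2}.$$

*Proof.* Let $E=\{\widehat M\le\mu^*+d/2\}$. Markov's inequality gives $\mathbb P_\mu(E)\ge3/4$ and $\mathbb P_{\mu'}(E)\le4\rho^2$. Since $|\mu_k-\mu_k'|\le2d$, inequality (5) gives
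$$2d^2\,\mathbb E_\mu T_k(n)\ge\tfrac32\log(1/\rho)-\tfrac52\log2\ge\log(1/\rho).\qquad∎$$

### A.2 Proof of Theorem 1

**(a)** We use an index of the form introduced by Lai (1987) and Audibert and Bubeck (2009):
$$U_k(s)=\bar X_k[s]+\sqrt{2\phi(s)/s},\qquad\phi(s)=4\log_+\frac1{s\varepsilon^2}.$$
After one sample from each system, always sample a system of largest index. Return $\widehat M=\min_{K\le t\le n}\max_kU_k(T_k(t))$. Suppose that $n\ge K+81H$, and let $x\ge\varepsilon$.

Put $d_k=\Delta_k+x$. If $s\ge64\varepsilon^{-2}g(d_k/\varepsilon)$, then $s\ge d_k^{-2}$. It follows that $\phi(s)\le8\log(d_k/\varepsilon)$ and $\sqrt{2\phi(s)/s}\le d_k/2$. Hence at most $64H+\sum_k\tau_k(x)$ pairs have $U_k(s)>x$. Since $V(x)\le8H$, Lemmas A3 and A2 give
$$\mathbb P(\widehat M>x)\le\mathbb P\Big(\sum_k\tau_k(x)>2V(x)+H\Big)\le e^{-x^2/(16\varepsilon^2)}.$$

If $\widehat M<-x$, then $U_{k^*}(s)<-x$ for some $s$. This $s$ lies in $[R,2R]$ for some $R=2^l/x^2$ with $l\in\mathbb Z$, and then $-s\bar X_{k^*}[s]>Rx+\sqrt{2R\phi(2R)}$. By Lemma A1, the probability of this for a given $l$ is at most
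$$e^{-Rx^2/4-\phi(2R)/2}\le4^{l+1}e^{-2^l/4}(\varepsilon/x)^4.$$
Summing over $l\in\mathbb Z$ gives $\mathbb P(\widehat M<-x)\le C(\varepsilon/x)^4$.

Integrating both tails gives $\mathrm{RMSE}(\widehat M)\le C\varepsilon$. Run the procedure with $\varepsilon/C$ in place of $\varepsilon$ and use (2) to obtain (a).

**(b)** In $\mu^{(k)}$, system $k$ has gap zero and every other gap has increased. Hence $H_{\mu^{(k)}}(\varepsilon)\le H+\varepsilon^{-2}\le2H$. Apply Lemma A4 with $d=\Delta_k\vee32\varepsilon$ and $\rho=\varepsilon/d$, and note that $\log(1/\rho)\ge1+\log(d/(32\varepsilon))$. Summing over $k$ and using (2),
$$n\ge H_\mu(32\varepsilon)/2\ge H/2048.\qquad∎$$

### A.3 Proof of Theorem 2

Write $U_k^j(s)=\bar X_k[s]+\sqrt{2\beta_j/s}$ for the index in stage $j$. Put
$$a_j=\frac{\beta_j}{80},\qquad x_j=\varepsilon e^{a_j},\qquad s_j=\frac{\beta_j}{2x_j^2}.$$
Let $j_0$ be the least $j\ge1$ with $a_j\ge2$, so that $a_{j_0}\le\max\{4,b/40\}$. Throughout, $j\ge j_0$. Then $s_j/s_{j+1}=e^{2a_j}/2>4$, and $s_j$ decreases to zero.

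**Step 1: each stage is long enough.** Let $\mathcal A_j$ be the event that at most $n_j$ pairs $(k,s)$ satisfy $U_k^j(s)>x_j$.

If $s\ge8\beta_j/(\Delta_k+x_j)^2$, the bonus $\sqrt{2\beta_j/s}$ is at most $(\Delta_k+x_j)/2$. The number of such pairs is therefore at most $\beta_jV(x_j)+\sum_k\tau_k(x_j)$. Apply Lemma A2 with $z=\beta_jV(x_j)\ge8\beta_j/x_j^2$. With probability at least $1-e^{-\beta_j/2}$, the number of pairs is at most
$$4\beta_jV(x_j)=32\cdot80\,Q_j,\qquad\text{where }Q_j=a_j\sum_k(\Delta_k+x_j)^{-2}.$$

We bound $Q_j$ in three ways.

- We have $g(\Delta_k/\varepsilon)\ge g((\Delta_k+x_j)/\varepsilon)\ge a_j\varepsilon^2/(\Delta_k+x_j)^2$, so $Q_j\le H$.
- Dropping the gaps gives $Q_j\le a_je^{-2a_j}K/\varepsilon^2\le K/(a_j\varepsilon^2)$.
- If $a_j\ge\Lambda$, then $Q_j\le a_je^{-2a_j}KH\le a_je^{-a_j}H\le H\Lambda/a_j$. The last step uses $a^2e^{-a}\le4e^{-2}<\log2\le\Lambda$.

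Together these give $Q_j\le80\min\{w_jH,\ 2^{-j}K/\varepsilon^2\}$. By (4), $32\cdot80\,Q_j\le(n-K)p_j$. The number of pairs is an integer, so
$$\mathbb P(\mathcal A_j^c)\le e^{-40a_j}.$$

**Step 2: the best system receives enough samples.** Let $\mathcal B_j$ be the event that
$$\bar X_{k^*}[s]\ge-\sqrt{\frac{\beta_j}{2\min\{s,s_j\}}}\qquad\text{for all integers }s\ge s_{j+1}.$$
For $s\ge s_j$ the right side equals $-x_j$. By Lemma A1, a violation in that range has probability at most $e^{-\beta_j/4}$.

The range $[s_{j+1},s_j]$ is covered by at most $3a_j$ intervals $[R/2,R]$. A violation in one of them requires $-s\bar X_{k^*}[s]\ge\sqrt{\beta_jR/4}$ for some $s\le R$. This has probability at most $e^{-\beta_j/8}=e^{-10a_j}$. Since $a_{l+1}=2a_l$, the event $\mathcal G_j=\bigcap_{l\ge j}(\mathcal A_l\cap\mathcal B_l)$ satisfies
$$\mathbb P(\mathcal G_j^c)\le Ce^{-9a_j}.\tag{6}$$

We claim that on $\mathcal G_j$,
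$$T_{k^*}(t_l)\ge s_l\qquad\text{for all }l\ge j.\tag{7}$$
This holds for all large $l$, because then $s_l\le1$. Suppose it holds for $l+1$. By $\mathcal A_l$ and Lemma A3, there is $u\in[t_{l+1},t_l]$ such that $s=T_{k^*}(u)$ satisfies $U^l_{k^*}(s)\le x_l$. We know that $s\ge s_{l+1}$. If $s<s_l$, then $\mathcal B_l$ would give
$$U_{k^*}^l(s)\ge\sqrt{2\beta_l/s}-\sqrt{\beta_l/(2s)}=\sqrt{\beta_l/(2s)}>x_l.$$
Hence $s\ge s_l$, and (7) follows by downward induction.

We record one consequence. Let round $t>K$ belong to stage $i$, and let $s=T_{k^*}(t-1)$. On $\mathcal G_j$,
$$\bar X_{k^*}[s]\ge-x_j\ \text{ if }s\ge s_j,\qquad U_{k^*}^i(s)\ge\sqrt{\beta_i/(2s)}\ \text{ if }s<s_j.\tag{8}$$
The first statement is part of $\mathcal B_j$. For the second, choose $l\ge j$ with $s_{l+1}\le s<s_l$. By (7), $t\le t_l$, so $i\ge l$. Then $\mathcal B_l$ gives $\bar X_{k^*}[s]\ge-\sqrt{\beta_l/(2s)}\ge-\sqrt{\beta_i/(2s)}$, as required.

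**Step 3: the estimator $\underline M_n$.** Work on $\mathcal G_j$. Since $U_k^0(s)\le U_k^j(s)$ and $n_0\ge n_j$, Lemma A3 applied to stage 0 shows that
$$\max_kU_k^0(T_k(u))\le x_j\qquad\text{for some }u\in[t_1,n].\tag{9}$$
Hence $\underline M_n\le x_j$. For $t\ge t_1\ge t_j$, (7) and $\mathcal B_j$ give $\bar X_{k^*}[T_{k^*}(t)]\ge-x_j$. Therefore $|\underline M_n|\le x_j$.

**Step 4: upper deviations of LSA.** In this step and the next, put $k=I_n^*$ and $T=T_k(n)$. Then $T\ge2$ because $n>K$, and $T\ge s_j$ on $\mathcal G_j$ by (7).

Let $Z_t=\sum_{v\le t}(X_{I_v,T_{I_v}(v)}-\mu_{I_v})$. Its increments satisfy the hypothesis of Lemma A1. Let $\mathcal C_j$ be the event that
$$Z_n-Z_{n-r}\le4x_j(r\vee s_j)\qquad\text{for }1\le r\le n.$$
To bound its probability, put $R_l=2^ls_j$ and $v_l=(n-\lfloor R_l\rfloor)\vee0$ for $l\ge0$. Given $r$, take the least $l$ with $r\le R_l$. Then $r\vee s_j\ge R_l/2$ and
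$$Z_n-Z_{n-r}\le2\max_{v_l\le t\le n}|Z_t-Z_{v_l}|.$$
So $\mathcal C_j$ holds unless this maximum exceeds $x_jR_l$ for some $l$. Lemma A1 gives
$$\mathbb P(\mathcal C_j^c)\le\sum_{l\ge0}2e^{-2^l\beta_j/4}\le Ce^{-20a_j}.$$

On $\mathcal G_j\cap\mathcal C_j$, let $u$ be the last time satisfying (9). If $u<n$, the system sampled in round $u+1$ is afterwards the only one whose index can exceed $x_j$. By the choice of $u$ its index does exceed $x_j$, so it is sampled again. By induction, one system is sampled in all of the rounds $u+1,\dots,n$.

If $u=n$, or if that system is not $k$, then $\bar X_k[T]\le x_j$. Otherwise $r=n-u<T$, and since $\mu_k\le0$,
$$T\bar X_k[T]\le(T-r)x_j+Z_n-Z_{n-r}\le5Tx_j.$$
In both cases $M_{I_n^*}\le5x_j$.

**Step 5: lower deviations of LSA.** Work on $\mathcal G_j$. If $k=k^*$, then $M_{I_n^*}\ge-x_j$.

Otherwise, let $t>K$ be the round in which $k$ was last sampled. Let $i$ be the stage of that round, and put $s=T_{k^*}(t-1)$. Our tie-breaking rule for $I_n^*$ gives $s\le T-1$. Rule (1) then gives
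$$\bar X_k[T-1]\ \ge\ U_{k^*}^i(s)-\sqrt{2\beta_i/(T-1)}\ \ge\ \bar X_{k^*}[s].\tag{10}$$
If $s\ge s_j/4$, then $s\ge s_{j+1}$, and $\mathcal B_j$ shows that the last term in (10) is at least $-2x_j$. If $s<s_j/4$, then $4s<T$, so $4s\le T-1$. In that case (8) shows that the middle term in (10) is nonnegative. Thus $\bar X_k[T-1]\ge-2x_j$ in both cases.

It remains to control the last observation. For each system $m$ and each $q\ge2$, the variable $X_{m,q}-\bar X_m[q-1]$ is centered and sub-Gaussian with variance proxy at most 2. Let $\mathcal D_j$ be the event that
$$X_{m,q}-\bar X_m[q-1]\ge-2\sqrt\Lambda-\sqrt{\beta_jq/2}\qquad\text{for all }m\text{ and all }q\ge2.$$
A union bound gives $\mathbb P(\mathcal D_j^c)\le K\sum_{q\ge2}e^{-\Lambda-\beta_jq/8}\le Ce^{-20a_j}$. On $\mathcal G_j\cap\mathcal D_j$, using $T\ge s_j$ and $\varepsilon\sqrt\Lambda\le1$,
$$\bar X_k[T]-\bar X_k[T-1]=\frac{X_{k,T}-\bar X_k[T-1]}T\ge-\frac{4\sqrt\Lambda\,x_j^2}{\beta_j}-x_j\ge-2\varepsilon e^{2a_j}.$$
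Hence $M_{I_n^*}\ge-4\varepsilon e^{2a_j}$.

**Step 6: integration.** Let $Y$ be either estimator. Steps 3 to 5 and (6) show that
$$\mathbb P(|Y|>5\varepsilon e^{2a_j})\le Ce^{-9a_j}\qquad\text{for all }j\ge j_0.$$
Since $a_{l+1}=2a_l$,
$$\mathbb E\big[Y^2;\,|Y|>5\varepsilon e^{2a_j}\big]\le\sum_{l\ge j}25\varepsilon^2e^{8a_l}\cdot Ce^{-9a_l}\le C\varepsilon^2e^{-a_j}.\tag{11}$$
Taking $j=j_0$ gives $\mathbb EY^2\le C\varepsilon^2e^{4a_{j_0}}\le C\varepsilon^2e^{b/10}$. ∎

### A.4 Proof of Theorem 3

Use the notation of Section A.3 with $\varepsilon^2=C_1K/(n-K)$. Then (4) holds, and $\varepsilon^2\Lambda\le1$ for large $n$. Fix $j\ge j_0$ and $k\ne k^*$, and take $n$ so large that $x_j\le\Delta_k/3$ and $b\le\sqrt n$.

For fixed $K$ and $b$ we have $p_i=O(1/\beta_i)$. The stages with $\beta_i>\sqrt n$ therefore have total length $O(\sqrt n)$.

On $\mathcal G_j$, (8) shows that the index of $k^*$ is always at least $-x_j$. In the remaining stages, system $k$ can thus be sampled at count $s$ only if
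$$\bar X_k[s]+(2\sqrt n/s)^{1/2}\ge-\Delta_k/3.$$
This requires either $s\le18\sqrt n/\Delta_k^2$ or $\bar X_k[s]>-2\Delta_k/3$. By the strong law, the number of $s$ satisfying the second condition is almost surely finite, and its distribution does not depend on $n$. Since $j$ is arbitrary, (6) gives $T_{k^*}(n)/n\to1$ in probability. In particular, $\mathbb P(I_n^*=k^*)\to1$.

The random-index CLT (Rényi 1957) states that $S_{N_n}/\sqrt{N_n}\Rightarrow N(0,\sigma^2)$ when $S$ is a sum of i.i.d. centered variables of variance $\sigma^2$ and $N_n/n\to1$ in probability. This proves the first assertion. Since $n\varepsilon^2$ is bounded, (11) shows that $nM_{I_n^*}^2$ is uniformly integrable, which proves the second. The last assertion follows from the strong law for the sample variance of system $k^*$, because $T_{k^*}(n)\to\infty$ in probability. ∎

### A.5 Proof of Theorem 4

We follow the device of Carpentier and Locatelli (2016), who reflect one mean at a time above the best mean. The reflected configurations are easier, so an efficient procedure must be more accurate on them. Under squared error this extra demand stops growing once the cost $\varepsilon^{-2}$ of sampling the best system dominates, which shortens the resulting harmonic sum.

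Put $b=\log(eB)\ge1$. We may assume that $\Lambda>16b$, since otherwise the claim is trivial. Let
$$r=\lceil\sqrt K\rceil,\qquad m=\frac{r\Lambda}{16b},\qquad\delta^2=\frac{8bA}{rn}.$$
Then $r<m\le\sqrt K\log K/8\le K/8$. Let $\mu$ be the normal configuration with means
$$0,\ -r\delta,\ -(r+1)\delta,\ \dots,\ -(r+K-2)\delta.$$
For each integer $i\in[r,m]$, obtain $\mu^{[i]}$ by changing the mean $-i\delta$ to $i\delta$. Put
$$\ell_i=4bi/r,\qquad\varepsilon_i=i\delta e^{-\ell_i}.$$
Then $\ell_i\ge4b\ge4$ and $1+\ell_i\le e^{2\ell_i}\le\sqrt K\le i$.

Consider any configuration with a unique best system whose other gaps are distinct numbers $q\delta$, with integers $q\ge i$. Comparing the sum with an integral gives
$$H(\varepsilon_i)\le\frac{e^{2\ell_i}}{i^2\delta^2}+\sum_{q\ge i}\frac{1+\ell_i+\log(q/i)}{q^2\delta^2}\le\frac1{i\delta^2}\Big(\frac{e^{2\ell_i}}i+\frac{1+\ell_i}i+2+\ell_i\Big)\le\frac{2\ell_i}{i\delta^2}=\frac nA.$$
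This applies to $\mu$ with $i=r$. It also applies to $\mu^{[i]}$, whose nonzero gaps are $i\delta$ and distinct numbers $(i+q)\delta$ with $q\ge r$.

By efficiency, the RMSE at $\mu$ is at most $B\varepsilon_r=r\delta e^{-3b-1}\le i\delta/4$. The RMSE at $\mu^{[i]}$ is at most $\rho_i\,i\delta$, where
$$\rho_i=Be^{-\ell_i}\le e^{-1-3\ell_i/4}<1/32.$$
By Lemma A4, the expected number of samples taken under $\mu$ from the system with mean $-i\delta$ is at least
$$\frac{3\ell_i}{8i^2\delta^2}=\frac{3n}{16Ai}.$$
Summing over $i$,
$$n\ge\frac{3n}{16A}\sum_{i=r}^{\lfloor m\rfloor}\frac1i\ge\frac{3n}{16A}\log\frac mr=\frac{3n}{16A}\log\frac\Lambda{16b}.\qquad∎$$

### A.6 Proof of Corollary 1

Take $b=\log(eB)$ and $c=Ce^{1/20}$, where $C\ge1$ is the constant of Theorem 2. Suppose that $n\ge2K$ and $n\ge2C_1c^2LH_\mu(\varepsilon)$. By (2), condition (4) holds at accuracy $\varepsilon/c$. Theorem 2 gives $\mathrm{RMSE}(\underline M_n)\le B^{1/20}\varepsilon\le B\varepsilon$. Hence $A^*(K,B)\le2C_1c^2L$, and (3) yields both upper bounds.

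Theorem 4 gives the lower bounds when $\Lambda\ge32b$, because $\log(y/16)\ge\frac15\log y$ for $y\ge32$. For $B=1$ and the remaining bounded range of $K$, take an $(A,1)$-efficient procedure and a normal configuration $\mu$ with equal means. Choose $\varepsilon$ so that $2AH_\mu(\varepsilon)=n$. Theorem 1(b) then gives $A\ge1/4096$. ∎

### A.7 Proof of Proposition 1

Fix $D$ so large that $(K-1)g(4D)\le1$, and put $d=\frac12\sqrt{K/n}$. Consider the normal configurations
$$\mu=(Dd,0,\dots,0),\qquad\mu'=((D+1)d,0,\dots,0).$$
Under $\mu$, write $X_{k,j}=\mu_k+\xi_{k,j}$, using the same noise for every $n$. By the law of the iterated logarithm, almost surely
$$\eta_t=\frac1{\sqrt{2\nu_t}}\Big(D\sqrt K+\max_k\max_{s\le t}\frac{|\xi_{k,1}+\dots+\xi_{k,s}|}{\sqrt s}\Big)\to0.$$

In a round $t\le n$, a system with count $s$ has index between $(1-\eta_t)\sqrt{2\nu_t/s}$ and $(1+\eta_t)\sqrt{2\nu_t/s}$. If system 1 is sampled in a round $t>K$ with $\eta_t<1$, it follows that
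$$T_1(t-1)\le\Big(\frac{1+\eta_t}{1-\eta_t}\Big)^2\min_kT_k(t-1)\le\Big(\frac{1+\eta_t}{1-\eta_t}\Big)^2\frac nK.$$
The sequence $\eta_t$ does not depend on $n$. Hence $\limsup_nT_1(n)/n\le1/K$ almost surely, and by boundedness $\limsup_n\mathbb E_\mu T_1(n)/n\le1/K$.

The left side of (5) is therefore at most $1/8+o(1)$. For $E=\{\widehat M\le(D+\frac12)d\}$, we obtain
$$\mathbb P_\mu(E^c)+\mathbb P_{\mu'}(E)\ge3/4-o(1).$$
For large $n$, the RMSE thus exceeds $d/4$ at one of the two configurations. With $\varepsilon=d/(4B)$, both configurations satisfy $H(\varepsilon)\le2\varepsilon^{-2}=128B^2n/K$. This contradicts $(A,B)$-efficiency if $A\le K/(128B^2)$. ∎
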